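# Density estimation with nonnegative weights on the circle and the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimators on the sphere $S^d$, linear or not, in which every observation has a nonnegative weight. These *monotone* estimators integrate to one and, with the tuning fixed, an extra observation never lowers the unnormalized estimate. We prove that they cannot improve on the second-order MISE rate $n^{-4/(4+d)}$ at almost every density bounded away from zero and infinity. Here "almost every" refers to Lebesgue measure on each translate of a fixed finite-dimensional space. The same holds without the integral constraint if moving an observation toward a point never lowers the estimate there.

Conversely, we construct a monotone estimator that attains, up to logarithms, the slower of $n^{-2/(4+d)}$ and the unrestricted minimax $L^q$ rate on every Besov ball $B^s_{\nu,\infty}$ with $s>d/\nu$ and $1\le\nu\le q$. On the circle, a version of it has MISE $O(n^{-4/5})$ whenever $f'$ has bounded variation. On that class, nonrandom kernels of any order cannot guarantee better than $n^{-3/4}$.

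## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent observations from a density $f$ on the unit sphere $S=S^d\subset\mathbb R^{d+1}$, where $d=1$ is the circle. The kernel density estimator (KDE) of Hall et al. (1987) is

$$\hat f_\kappa(\theta)=\frac1n\sum_{i=1}^n C_\kappa^{-1}L(\kappa\{1-\theta\cdot\Theta_i\}),$$

where $C_\kappa$ normalizes the kernel. For the usual nonnegative profiles $L$, its mean integrated square error (MISE) has the second-order rate $n^{-4/(4+d)}$.

Tsuruta and Sagae (2016) introduced kernels of order $p$ on the circle, with MISE $O(n^{-2p/(2p+1)})$, and Tsuruta (2026) treated infinite order. These kernels take negative values. Following Terrell and Scott (1980), Tsuruta and Sagae also derived the rate $n^{-8/9}$ for the nonnegative estimator $\hat f_\kappa^{4/3}\hat f_{\kappa/4}^{-1/3}$. A signed estimate can moreover be corrected to a density without increasing its MISE (Glad et al., 2003). Thus nonlinearity removes negative *values*. We ask whether it can remove negative *weights*, and what can be achieved without them.

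The classical obstructions concern linear procedures. Examples are the saturation theory of Korovkin (1960) and the bound of Devroye and Penrod (1984), which holds for nonnegative kernels at every density on the line. Harten et al. (1976) proved a deterministic nonlinear analogue for monotone difference schemes. Chakraborty et al. (2026) gave minimax bounds for estimators that are stable under a change of one observation. A minimax bound, however, allows higher-order accuracy at most densities.

On the constructive side, wavelet thresholding (Donoho et al., 1996; Baldi et al., 2009) and local bandwidth selection (Lepski et al., 1997) improve on all linear estimators when the smoothness is inhomogeneous. They do not in general have nonnegative weights. Penalizing the total variation of the estimate (Mammen and van de Geer, 1997) preserves order and mass, but it is a first-order method.

Theorems 1 and 2 below show that the second-order barrier holds for nonlinear estimators with nonnegative weights, at almost every individual density. Theorems 3 and 4 show that monotone estimators can nevertheless be spatially adaptive up to that barrier. Corollary 1 combines the two directions and gives their minimax exponent on Besov balls with $s>d/\nu$.

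## 2 Properties of estimators with nonnegative weights

Integrals, densities and norms on $S$ refer to the uniform probability measure. We put $\mathrm{MISE}[\hat f]=\mathrm E\|\hat f-f\|_2^2$ and

$$\varepsilon_n:=n^{-2/(4+d)}.$$

All estimators are jointly measurable in the sample and $\theta$.

**Definition 1.** *(Monotone estimator)* An estimator is monotone if $\hat f=n^{-1}W(\Theta_1,\dots,\Theta_n)$, where $W$ assigns a function on $S$ to each finite unordered sample, and

(i) $W(x_1,\dots,x_k)$ is nonnegative with integral $k$,

(ii) $W(x_1,\dots,x_k,x)\ge W(x_1,\dots,x_k)$.

The map $W$ may depend on $n$.

The increment in (ii) is a probability density. We call it the weight of $x$, and it may depend on all the other observations. Replacing one observation therefore changes $\hat f$ by at most $2/n$ in $L^1$. Histograms and nonnegative KDEs with nonrandom tuning are monotone. A KDE with data-driven $\kappa$ need not be.

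Terrell and Scott gave up the integral constraint. The second definition allows this.

**Definition 2.** *(Radially monotone estimator)* An estimator is radially monotone if, for every $\theta$, the value $\hat f(\theta)$ does not decrease when one observation is moved toward $\theta$ along a shortest geodesic.

Examples are KDEs with nonincreasing $L\ge0$ and nonrandom $\kappa$, and nearest neighbour estimators. So is any nondecreasing function of several such estimators, such as a median or a product with positive exponents.

Fix any density $f_0$ with $0<\inf f_0\le\sup f_0<\infty$. Up to the end of Theorem 2, the positive constants $c,C$ depend only on $d$ and these two bounds. Put

$$f_a(x):=f_0(x)+a\cdot x,\qquad a\in B:=\{a\in\mathbb R^{d+1}:|a|\le\tfrac12\inf f_0\}.$$

For $d=1$ and $f_0=1$, these are cardioid densities. For a monotone estimator, define the mean weight, its second moment and the set where the estimator is accurate by

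$$w_a(x,\cdot):=\mathrm E_a[W(\Theta_1,\dots,\Theta_{n-1},x)-W(\Theta_1,\dots,\Theta_{n-1})],$$

$$\mu_2(a):=\iint(1-x\cdot\theta)\,w_a(x,\theta)\,d\theta\,dx,\qquad A(\delta):=\{a\in B:\mathrm E_a\|\hat f-f_a\|_1\le\delta\}.$$

The first two lemmas take the place of the usual bias and variance expansions.

**Lemma 1.** *For every monotone estimator and every $\delta>0$, we have $\int_{A(\delta)}\mu_2(a)\,da\le C\delta$.*

The proof is in Appendix-A.

**Lemma 2.** *For every monotone estimator, if $n^{-1/2}\le\delta\le c$ and $a\in A(\delta)$, then $\mu_2(a)\ge c(n\delta^2)^{-2/d}$.*

The proof is in Appendix-B.

Let $\mathcal P$ be the space of polynomials on $S$ of degree at most two with integral zero. For fixed $\theta$, let $\partial_1$ and $\partial_2$ denote derivatives on $\mathcal P$ in the directions

$$g_1(x):=x\cdot\theta,\qquad g_2(x):=(1-x\cdot\theta)\{1+(d+1)\,x\cdot\theta\}.$$

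Note that $g_1(\theta)=1$ and $g_2(\theta)=0$.

**Lemma 3.** *Let $\hat f$ be radially monotone, fix $\theta\in S$ and $y\in\mathbb R$, and put*

$$m(g,y):=\mathrm P_{f_0+g}\{\hat f(\theta)>f_0(\theta)+y\},\qquad g\in\mathcal P.$$

*For $\|g\|_\infty<\frac34\inf f_0$ and $0<h\le1$,*

$$0\le\partial_1m\le C\sqrt{nh^d}+\frac{\partial_2m}{1-\cos h}.\tag{1}$$

The proof is in Appendix-C.

These lemmas give two forms of the barrier. In both, the estimators may be designed with knowledge of $f_0$.

**Theorem 1.** *(The barrier for monotone estimators) For every $n$, every monotone estimator and every $\delta\ge n^{-1/2}$,*

$$\operatorname{vol}A(\delta)\le C(\delta/\varepsilon_n)^{(4+d)/d}.\tag{2}$$

*Consequently, every sequence $\hat f_n$ of monotone estimators has the following properties.*

*(i) For almost every $a\in B$, under sampling from $f=f_a$,*

$$\limsup_{n\to\infty}\frac{\mathrm{MISE}[\hat f_n]}{\varepsilon_n^2}>0,\qquad\limsup_{n\to\infty}\frac{\|\hat f_n-f\|_1}{\varepsilon_n}>0\quad\text{almost surely}.\tag{3}$$

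*(ii) For $p>2$, the set of $a\in B\subset\mathbb R^{d+1}$ at which $\mathrm{MISE}[\hat f_n]=O(n^{-2p/(2p+d)})$ has Hausdorff dimension at most $d+2/p$.*

The proof is in Appendix-D.

**Theorem 2.** *(The barrier without the integral constraint) Put $B':=\{g\in\mathcal P:\|g\|_\infty\le\frac12\inf f_0\}$. For every $n$, every radially monotone estimator, every $\theta$ and every $t>0$,*

$$\int_{B'}\mathrm P_{f_0+g}\{|\hat f(\theta)-f_0(\theta)-g(\theta)|\le t\varepsilon_n\}\,dg\le Ct.\tag{4}$$

*Every sequence of radially monotone estimators satisfies (3) at $f=f_0+g$ for almost every $g\in B'$.*

The proof is in Appendix-E.

Since $f_0$ is arbitrary, the exceptional densities meet every translate of a fixed finite-dimensional space in a null set. This is the notion of "almost every" of Hunt et al. (1992), applied to densities bounded away from zero and infinity. Exceptions must be allowed, because $\hat f\equiv f_0$ satisfies both definitions.

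We now turn to the construction. Let $\Delta$ be the Laplace–Beltrami operator, and put $\psi_\tau(t):=\max\{-\tau,\min(t,\tau)\}$.

**Method 1.** *(Clipped smoothing)* For a bounded function $u$ and $r,\tau>0$, let $v\in H^1(S)$ be a weak solution of

$$r^2\Delta v=\psi_\tau(v-u),\tag{5}$$

and put

$$T_{r,\tau}u:=u+\psi_\tau(v-u)=\operatorname{median}(u-\tau,\ v,\ u+\tau).$$

Choose nonrandom scales $r_j=2^jr_0\le1$ and thresholds $\tau_j>0$ for $0\le j\le J$. Let $\Gamma_0$ be the kernel of $e^{r_0^2\Delta}$, which on the circle is a wrapped normal kernel. Define

$$u_0:=\frac1n\sum_{i=1}^n\Gamma_0(\Theta_i,\cdot),\qquad u_j:=T_{r_j,\tau_j}u_{j-1},\qquad\hat f^{\mathrm{CS}}:=u_J.$$

The function $v$ is a robust smoother of $u$ in the sense of Huber (1979). Each step moves the estimate toward this smoother by at most $\tau_j$. Because the same clipping appears inside (5), the step preserves mass exactly.

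**Lemma 4.** *The map $T=T_{r,\tau}$ is well defined. It preserves order and integrals, satisfies $T0=0$, and obeys $\|Tu-Tu'\|_q\le\|u-u'\|_q$ for $1\le q\le\infty$. Hence $\hat f^{\mathrm{CS}}$ is monotone.*

The proof is in Appendix-F.

We measure smoothness by the K-functional and a truncated form of it,

$$\omega_\nu(f,r):=\inf_{g\in C^\infty(S)}\{\|f-g\|_\nu+r^2\|\Delta g\|_\nu\},$$

$$\Omega_q(f;r,\tau):=\tau\min\Big\{1,\ \inf_{1\le\nu\le q}\big(\omega_\nu(f,r)/\tau\big)^{\nu/q}\Big\},$$

with the convention $\infty/\infty=1$. The next lemma says that one step smooths small noise $z$ linearly, at a cost of order $\Omega_q$ to the signal $f$.

**Lemma 5.** *Put $R_r:=(1-r^2\Delta)^{-1}$. For bounded functions $f,z$ and $1\le q\le\infty$,*

$$\|T_{r,\tau}(f+z)-f-R_rz\|_q\le7\,\|(|R_rz-z|-\tau/2)_+\|_q+8\,\Omega_q(f;r,\tau).\tag{6}$$

The proof is in Appendix-G.

**Theorem 3.** *(Known smoothness) Let $0<s\le2$. Take $r_0=n^{-1/d}$, let $J$ be the largest integer with $r_J\le n^{-1/(2s+d)}$, and put $\tau_j=(1+J-j)^2\,2^{-jd/2}$. Suppose that*

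*(i) $1\le\nu\le q<\infty$ and $\nu(2s+d)>qd$,*

*(ii) $f\le M$, and $\omega_\nu(f,r)\le Qr^s$ for $0<r\le1$.*

*Then, with $C$ depending only on $d,s,\nu,q,M,Q$,*

$$\big(\mathrm E\|\hat f^{\mathrm{CS}}-f\|_q^q\big)^{1/q}\le Cn^{-s/(2s+d)}.$$

This is the usual minimax rate for smoothness $s$, with no logarithmic loss. The use of thresholds that grow with $J-j$ is borrowed from the wavelet estimators of Delyon and Juditsky (1996).

**Theorem 4.** *(Unknown smoothness) For $n\ge3$, take $r_0=(\log n/n)^{1/d}$, let $J$ be the largest integer with $r_J\le1$, and put $\tau_j=\Lambda2^{-jd/2}$. There is a constant $C_d$ such that, if $\Lambda\ge C_d\|f\|_\infty$, then with probability at least $1-n^{-3}$,*

$$\|\hat f^{\mathrm{CS}}-f\|_q\le\tau_J+8\sum_{j=0}^J\Omega_q(f;r_j,\tau_j)\qquad\text{for all }1\le q\le\infty.\tag{7}$$

Theorems 3 and 4 are proved in Appendix-H.

Let $\mathcal B(s,\nu,Q)$ be the set of densities $f=1+\sum_{k\ge0}\varphi_k$, where $\varphi_k$ is a polynomial of degree at most $2^k$ and $\|\varphi_k\|_\nu\le Q2^{-ks}$. This is a ball of $B^s_{\nu,\infty}$ about the uniform density.

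**Corollary 1.** *(The minimax exponent) Let $1\le\nu\le q\le\infty$, $s>d/\nu$ and $Q>0$, and put*

$$\gamma:=\min\Big\{\frac{s}{2s+d},\ \frac{s-d/\nu+d/q}{2(s-d/\nu)+d},\ \frac2{4+d}\Big\}.$$

*There are constants $c,C>0$ such that, for all large $n$,*

$$cn^{-\gamma}\le\inf_{\hat f\ \mathrm{monotone}}\ \sup_{f\in\mathcal B(s,\nu,Q)}\mathrm E\|\hat f-f\|_q\le Cn^{-\gamma}(\log n)^{5/2}.$$

*The estimator of Theorem 4 with $\Lambda=\log n$ satisfies the upper bound for all these $s,\nu,q,Q$.*

The proof is in Appendix-I.

The first two entries of $\gamma$ give the minimax exponent among all estimators (Donoho et al., 1996; Baldi et al., 2009). On these classes, therefore, the only polynomial cost of monotonicity is the third entry.

## 3 Comparison on the circle

We compare the estimators analytically for $d=1$.

For smooth densities, the fourth-order kernel of Tsuruta and Sagae (2016) has MISE $O(n^{-8/9})$. By Theorem 1, a monotone sequence can match this rate only on a subset of the cardioid disc $B$ of dimension at most $3/2$. This remains so when the density is known to be a cardioid.

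By Theorem 2, the negative exponent in $\hat f_\kappa^{4/3}\hat f_{\kappa/4}^{-1/3}$ cannot be avoided. Any nondecreasing combination of von Mises KDEs with nonrandom concentrations is subject to the barrier, even if the combination and the number of KDEs change with $n$.

For densities with corners the ranking is reversed. If $f$ is absolutely continuous and $f'$ has bounded variation, mollification gives $\omega_1(f,r)\le Qr^2$. Theorem 3 with $s=2$, $\nu=1$ and $q=2$ then gives

$$\mathrm{MISE}[\hat f^{\mathrm{CS}}]=O(n^{-4/5}).$$

In the angular coordinate, the triangular density $2(1-|\theta|/\pi)$ is of this kind. Its Fourier coefficients are $c_j=4/(\pi j)^2$ for odd $j$. Following Watson and Leadbetter (1963), a KDE with any nonrandom kernel, having Fourier coefficients $\lambda_j$, satisfies

$$\mathrm{MISE}=\sum_j\Big\{|1-\lambda_j|^2c_j^2+|\lambda_j|^2\frac{1-c_j^2}n\Big\}\ge\frac12\sum_{j\ \mathrm{odd}}\min\Big\{c_j^2,\frac{1-c_j^2}n\Big\}\ge cn^{-3/4}.$$

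At this density, the monotone estimator thus converges faster than kernels of every order, including flat-top kernels.

We do not know whether a monotone estimator can adapt to unknown $s\le2$ with no logarithmic loss in MISE, or whether the dimension in Theorem 1(ii) is sharp.

## Appendix-A

*Proof of Lemma 1.* For a Borel set $U$, put $Y=\int_U\hat f$ and $w_a(x,U)=\int_Uw_a(x,\theta)\,d\theta$. By Definition 1,

$$n\,\mathrm E_a[Y\mid\Theta_i=x]=w_a(x,U)+\text{a term not depending on }x.\tag{A.1}$$

The mean $\mathrm E_aY$ is a polynomial in $a$. Differentiate the product density in a unit direction $u$ and use $\int u\cdot x\,dx=0$. This gives

$$\partial_u\mathrm E_aY=\int(u\cdot x)\,w_a(x,U)\,dx.$$

Take the hemisphere $H_u=\{x:u\cdot x>0\}$, and put $b_u(a)=\mathrm E_a\int_{H_u}(\hat f-f_a)$. Then

$$D_u(a):=-\partial_ub_u(a)=\iint(u\cdot x)\{1_{H_u}(x)-1_{H_u}(\theta)\}\,w_a(x,\theta)\,d\theta\,dx.$$

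The integrand is nonnegative, so $b_u$ is nonincreasing along every chord of $B$ in the direction $u$. Also $|b_u|\le\delta$ on $A(\delta)$. Hence the integral of $D_u$ over the part of such a chord lying in $A(\delta)$ is at most $2\delta$. By Fubini's theorem,

$$\int_{A(\delta)}D_u(a)\,da\le C\delta.\tag{A.2}$$

By symmetry, $\int u\,1\{u\cdot\theta>0\}\,du=c_d\theta$ with $c_d>0$. Thus $\int D_u(a)\,du=c_d\mu_2(a)$, and averaging (A.2) over $u$ proves the lemma. □

## Appendix-B

*Proof of Lemma 2.* Let $U(z,h)$ be the cap with centre $z$ and geodesic radius $h$, and let $V(h)\asymp h^d$ be its measure. Suppose that $h\le1$ and $nh^d\ge1$. Let $N_z$ be the number of observations in $U(z,h)$, and put

$$Y_z=\int_{U(z,2h)}\hat f,\qquad I=\frac1{V(h)}\int\mathrm{Cov}_a(Y_z,N_z)\,dz.$$

We first bound $I$ from below. By (A.1),

$$\mathrm{Cov}_a(Y_z,N_z)=\int\Big\{1_{U(z,h)}(x)-\int_{U(z,h)}f_a\Big\}\,w_a(x,U(z,2h))\,f_a(x)\,dx.$$

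If $x\in U(z,h)$, then $U(z,2h)\supset U(x,h)$. Moreover $\int w_a(x,U(z,2h))\,dz=V(2h)$. These facts and Markov's inequality give

$$I\ge\int w_a(x,U(x,h))f_a(x)\,dx-CV(2h)\ge1-Ch^{-2}\mu_2(a)-Ch^d.\tag{B.1}$$

For the upper bound, put $\xi_z=N_z-\mathrm E_aN_z$. The binomial fourth moment gives $\mathrm E_a\xi_z^4\le C(nh^d)^2$. Since $|\xi_z|\le t+\xi_z^2/t$ for every $t>0$,

$$\mathrm{Cov}_a(Y_z,N_z)\le t\,\mathrm E_a|Y_z-\mathrm E_aY_z|+Ct^{-1}nh^d(\mathrm{Var}_aY_z)^{1/2}.$$

For $a\in A(\delta)$ we have $\int\mathrm E_a|Y_z-\mathrm E_aY_z|\,dz\le2V(2h)\delta$.

Let $\eta_z\in[0,1]$ be the mass that the weight of $\Theta_n$ gives to $U(z,2h)$. Then $Y_z-\eta_z/n$ does not depend on $\Theta_n$. The Efron–Stein inequality [2] and symmetry give

$$\mathrm{Var}_aY_z\le n^{-1}\mathrm E_a\eta_z^2\le n^{-1}\mathrm E_a\eta_z,\qquad\text{so}\qquad\int\mathrm{Var}_aY_z\,dz\le V(2h)/n.$$

Therefore $I\le C(t\delta+t^{-1}\sqrt{nh^d})$. Minimizing over $t$,

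$$I\le C(n\delta^2h^d)^{1/4}.\tag{B.2}$$

Choose $h^d=c_0/(n\delta^2)$ with a small constant $c_0\le1$. The conditions on $h$ hold when $n^{-1/2}\le\delta\le\sqrt{c_0}$. By (B.1) and (B.2),

$$Ch^{-2}\mu_2(a)\ge1-Cc_0-Cc_0^{1/4}\ge\tfrac12.\qquad\square$$

## Appendix-C

*Proof of Lemma 3.* Write $f=f_0+g$ and

$$k_i(x)=\mathrm P_f\{\hat f(\theta)>f_0(\theta)+y\mid\Theta_i=x\}-m,\qquad k=\sum_{i=1}^nk_i.$$

The variables $k_i(\Theta_i)$ are the terms of the Hájek projection of an indicator. By orthogonality, $\sum_i\int k_i^2f\le1$. Hence $\int k^2f\le n$ and $\|k\|_2\le C\sqrt n$.

Let $\varphi$ be a bounded function with integral zero that depends only on the distance from $\theta$. Put $G_\varphi(r)=\int_{U(\theta,r)}\varphi$. By Definition 2, the average of $k$ over the points at distance $r$ from $\theta$ is nonincreasing in $r$. Up to a constant, this average is a nonnegative mixture of indicators of caps. Therefore

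$$G_\varphi\ge0\text{ on }[0,\pi]\quad\Longrightarrow\quad\int k\varphi\ge0.\tag{C.1}$$

In polar coordinates, with a constant $c_d'>0$,

$$G_{g_1}(r)=c_d'\sin^dr,\qquad G_{g_2}(r)=d\,(1-\cos r)\,G_{g_1}(r).$$

In particular $g_1,g_2\in\mathcal P$. Differentiating the product density gives $\partial_jm=\int kg_j$ for $j=1,2$. Thus $\partial_1m\ge0$ by (C.1).

Let $\varphi_h$ equal $1$ on $U(\theta,h)$ and $-V(h)/\{1-V(h)\}$ elsewhere. It has integral zero and $\|\varphi_h\|_2\le Ch^{d/2}$. Also $G_{\varphi_h}\ge0$ everywhere, and $G_{\varphi_h}\ge G_{g_1}$ on $[0,h]$. On $[h,\pi]$ we have $G_{g_2}\ge(1-\cos h)G_{g_1}$. Hence (C.1) applies to

$$\varphi=\varphi_h+\frac{g_2}{1-\cos h}-g_1.$$

Since $\int k\varphi_h\le C\sqrt{nh^d}$, this gives (1). □

## Appendix-D

*Proof of Theorem 1.* Note that $(\delta/\varepsilon_n)^{(4+d)/d}=\delta(n\delta^2)^{2/d}$. For $\delta\le c$, Lemmas 1 and 2 give (2). For $\delta>c$, it holds after enlarging $C$.

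(i) Fix $t>0$ and take $\delta=t\varepsilon_n$, which exceeds $n^{-1/2}$ for large $n$. By (2) and Fatou's lemma, the set of $a$ with $\limsup\varepsilon_n^{-1}\mathrm E_a\|\hat f_n-f_a\|_1<t$ has volume at most $Ct^{(4+d)/d}$. Letting $t\to0$ shows that this upper limit is positive for almost every $a$. The first part of (3) follows from $\mathrm{MISE}\ge(\mathrm E\|\hat f_n-f\|_1)^2$.

Replacing one observation changes $\|\hat f_n-f\|_1$ by at most $2/n$. By the bounded differences inequality [2] and the Borel–Cantelli lemma, this norm differs from its mean by $O(\sqrt{\log n/n})=o(\varepsilon_n)$ almost surely. The second part of (3) follows.

(ii) Samples from $f_a$ and $f_{a'}$ can be coupled so that they differ in $n\|f_a-f_{a'}\|_1/2$ places on average. Hence $a\mapsto\mathrm E_a\|\hat f_n-f_a\|_1$ is Lipschitz with constant $2$. Every point of $B$ within $\delta/2$ of $A(\delta)$ therefore lies in $A(2\delta)$.

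Apply this to a maximal $\delta$-separated subset of $A(\delta)$ and use (2). For small $\delta\ge n^{-1/2}$, it follows that $A(\delta)$ is covered by $C\delta^{-d}(n\delta^2)^{2/d}$ balls of radius $\delta$.

For an integer $l\ge1$ and $\delta_n=l\,n^{-p/(2p+d)}$, this number is $O(\delta_n^{-d-2/p})$. So the set of $a$ whose $L^1$ risk is at most $\delta_n$ for all $n$ has dimension at most $d+2/p$. The set in (ii) is contained in the union of these sets over $l$. □

## Appendix-E

*Proof of Theorem 2.* Choose a smooth function $\chi\ge1_{B'}$ on $\mathcal P$ with compact support in $\{\|g\|_\infty<\frac34\inf f_0\}$. The averaged probability that the error at $\theta$ exceeds $e\in\mathbb R$ is

$$\Phi(e):=\int\chi(g)\,m(g,g(\theta)+e)\,dg=\int\chi(g-eg_1)\,m(g-eg_1,g(\theta))\,dg,$$

where we used $g_1(\theta)=1$. The function $m(g,y)$ is a polynomial in $g$ whose coefficients are bounded uniformly in $y$. We may therefore differentiate the last expression. Undoing the substitution,

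$$-\Phi'(e)=\int\{m\,\partial_1\chi+\chi\,\partial_1m\}\,dg,$$

with $m$ and $\partial_1m$ evaluated at $(g,g(\theta)+e)$.

The second argument is constant in the direction $g_2$, because $g_2(\theta)=0$. Integration by parts in that direction gives

$$\int\chi\,\partial_2m\,dg=-\int m\,\partial_2\chi\,dg\le C.$$

By (1) with $h=n^{-1/(4+d)}$,

$$|\Phi'(e)|\le C(1+\sqrt{nh^d}+h^{-2})\le C/\varepsilon_n\qquad\text{for all }e.$$

This proves (4), uniformly in $\theta$.

If $\|\hat f-f\|_1\le t\varepsilon_n$, then $|\hat f-f|\le2t\varepsilon_n$ on at least half of $S$. Integrating (4) over $\theta$ therefore gives

$$\int_{B'}\mathrm P_{f_0+g}\{\|\hat f_n-f_0-g\|_1\le t\varepsilon_n\}\,dg\le4Ct.\tag{E.1}$$

On the set of $g$ where the MISE is $o(\varepsilon_n^2)$, the integrand tends to one. That set has volume at most $4Ct$ for every $t$, so it is null. Fatou's lemma and (E.1) also give

$$\int_{B'}\mathrm P_{f_0+g}\Big\{\limsup_n\varepsilon_n^{-1}\|\hat f_n-f_0-g\|_1<t\Big\}\,dg\le4Ct.$$

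Letting $t\to0$ proves the second part of (3). □

## Appendix-F

*Proof of Lemma 4.* Let $\rho_\tau(t)=\int_0^t\psi_\tau$. The functional

$$v\mapsto\int\Big\{\frac{r^2}2|\nabla v|^2+\rho_\tau(v-u)\Big\}$$

is convex and continuous on $H^1(S)$. It is coercive by Poincaré's inequality and the linear growth of $\rho_\tau$. It therefore has a minimizer, which solves (5). Integrating (5) gives $\int Tu=\int u$.

Let $u\le u'$, and let $v,v'$ be any corresponding solutions. Testing the difference of their equations with $(v-v')_+$ gives

$$r^2\int|\nabla(v-v')_+|^2+\int\{\psi_\tau(v-u)-\psi_\tau(v'-u')\}(v-v')_+=0.$$

Both integrands are nonnegative, so both vanish. In particular $(v-v')_+$ is constant. If this constant is zero, then $v\le v'$, and the median formula gives $Tu\le Tu'$. If it is positive, then $\psi_\tau(v-u)=\psi_\tau(v'-u')$, and again $Tu\le Tu'$.

Taking $u=u'$ shows that $Tu$ does not depend on the choice of solution. It follows that $T0=0$, and that $T(u+t)=Tu+t$ for constants $t$.

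We now use the argument of Crandall and Tartar (1980). The function $T\max(u,u'+t)$ dominates both $Tu$ and $Tu'+t$. Hence

$$\int(Tu-Tu'-t)_+\le\int\{T\max(u,u'+t)-Tu'-t\}=\int(u-u'-t)_+.$$

Exchanging $u$ and $u'$ and adding gives $\int(|Tu-Tu'|-t)_+\le\int(|u-u'|-t)_+$ for $t\ge0$. The choices $t=0$ and $t=\|u-u'\|_\infty$ give the cases $q=1$ and $q=\infty$. Integration against $q(q-1)t^{q-2}\,dt$ gives the others.

Finally, Definition 1 holds with

$$W(x_1,\dots,x_k)=n\,T_{r_J,\tau_J}\cdots T_{r_1,\tau_1}\Big(\frac1n\sum_{i=1}^k\Gamma_0(x_i,\cdot)\Big).\qquad\square$$

## Appendix-G

*Proof of Lemma 5.* Write $T=T_{r,\tau}$, $R=R_r$ and $\mathcal E(f)=T(f+z)-f-Rz$. Split

$$e:=Rz-z=r^2\Delta Rz$$

as $e=e_0+e_1$, where $e_0=\psi_{\tau/2}(e)$. Then $|e_1|=(|e|-\tau/2)_+$. Since $|Tu-u|\le\tau$,

$$|\mathcal E(f)|\le\tfrac32\tau+|e_1|.\tag{G.1}$$

Now let $1\le\nu\le q<\infty$, and let $g$ be smooth. Let $v$ solve (5) for $u=g+z+e_1$, and put

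$$y=v-Rz-g,\qquad\phi=\psi_\tau(y+e_0)-e_0.$$

Since $v-u=y+e_0$, we have

$$T(g+z+e_1)-g-Rz=\phi,\qquad r^2\Delta y=\phi-e_1-r^2\Delta g.\tag{G.2}$$

Put $\zeta=\min(|y|,\tau/2)$. Because $|e_0|\le\tau/2$, the function $\phi$ has the sign of $y$ and satisfies $\zeta\le|\phi|\le3\zeta$.

We test the equation in the manner of Brezis and Strauss (1973). For every nondecreasing Lipschitz function $\beta$, we have $\int\beta(y)\Delta y\le0$. By bounded convergence this extends to $\beta(y)=\operatorname{sgn}(y)\zeta^{q-1}$, with $\beta(0)=0$. Writing $b=r^2|\Delta g|$, we obtain from (G.2) and Hölder's inequality

$$\|\zeta\|_q^q\le\int(|e_1|+b)\,\zeta^{q-1}\le\|e_1\|_q\|\zeta\|_q^{q-1}+\tau^{q/\nu-1}\|b\|_\nu\|\zeta\|_q^{q-q/\nu}.$$

One of the last two terms is at least half of $\|\zeta\|_q^q$. Hence

$$\|\zeta\|_q\le2\|e_1\|_q+2\tau(\|b\|_\nu/\tau)^{\nu/q}.$$

By Lemma 4 and the first identity in (G.2),

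$$\|\mathcal E(g)\|_q\le\|e_1\|_q+\|\phi\|_q\le7\|e_1\|_q+6\tau(r^2\|\Delta g\|_\nu/\tau)^{\nu/q}.\tag{G.3}$$

The difference $\mathcal E(f)-\mathcal E(g)$ is bounded pointwise by $2\tau$. By Lemma 4, its $L^\nu$ norm is at most $2\|f-g\|_\nu$. Thus

$$\|\mathcal E(f)-\mathcal E(g)\|_q\le2\tau(\|f-g\|_\nu/\tau)^{\nu/q}.\tag{G.4}$$

Add (G.3) and (G.4), and take the infimum over $g$ and $\nu$. Together with (G.1), this proves (6) for finite $q$.

For $q=\infty$, we have $\Omega_\infty=\min(\tau,\omega_\infty)$. Use (G.1), and let $\nu=q\to\infty$ in the bound just proved, noting that $\omega_q\le\omega_\infty$. □

## Appendix-H

We begin with bounds common to Theorems 3 and 4. Let $f\le M$, so that $M\ge1$.

Let $\Gamma_j$ denote both the operator $R_{r_j}\cdots R_{r_1}e^{r_0^2\Delta}$ and its kernel. The kernel is symmetric and nonnegative, with integral one. Put $\lambda_l=l(l+d-1)$. The eigenvalue of $\Gamma_j$ on harmonics of degree $l$ is

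$$e^{-r_0^2\lambda_l}\prod_{i=1}^j(1+r_i^2\lambda_l)^{-1}\le C(1+r_j^2l^2)^{-d}.$$

For $j\ge d$ this follows from the last $d$ factors, and for $j<d$ from the exponential. The projection kernel of degree $l$ is bounded by $C(1+l)^{d-1}$, and its gradient by $C(1+l)^d$. Summing over $l$ gives

$$\Gamma_j\le Cr_j^{-d},\qquad|\nabla\Gamma_j|\le Cr_0^{-d-1}.\tag{H.1}$$

Put

$$z_j=\frac1n\sum_{i=1}^n\Gamma_j(\Theta_i,\cdot)-\Gamma_jf,\qquad\sigma_j=(nr_j^d)^{-1/2}.$$

Each $\Gamma_j(\Theta_i,\theta)$ is bounded by $Cr_j^{-d}$ and has variance at most $CMr_j^{-d}$. Bernstein's inequality [2] gives, with $c$ depending only on $d$,

$$\mathrm P\{|z_j(\theta)|>t\sigma_j\}\le2\exp\Big(-\frac{ct^2}{M+t\sigma_j}\Big).\tag{H.2}$$

We have $u_0-f-z_0=\Gamma_0f-f$. This function is bounded by $M$. Its $L^\nu$ norm is at most $2\omega_\nu(f,r_0)$, since $\|\Gamma_0g-g\|_\nu\le r_0^2\|\Delta g\|_\nu$ for smooth $g$. By interpolation,

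$$\|u_0-f-z_0\|_q\le2\max(1,M/\tau_0)\,\Omega_q(f;r_0,\tau_0).$$

Since $z_j=R_{r_j}z_{j-1}$, Lemma 4 gives

$$\|u_j-f-z_j\|_q\le\|u_{j-1}-f-z_{j-1}\|_q+\|T_{r_j,\tau_j}(f+z_{j-1})-f-R_{r_j}z_{j-1}\|_q.$$

Summing over $j$ and applying Lemma 5, we obtain for every sample

$$\begin{aligned}\|\hat f^{\mathrm{CS}}-f\|_q\le{}&\|z_J\|_q+7\sum_{j=1}^J\|(|z_j-z_{j-1}|-\tau_j/2)_+\|_q\\&+8\max(1,M/\tau_0)\sum_{j=0}^J\Omega_q(f;r_j,\tau_j).\end{aligned}\tag{H.3}$$

*Proof of Theorem 3.* Put $k=J-j$. Here $\sigma_j=2^{kd/2}\sigma_J\le1$, $\tau_j=(1+k)^2\sigma_j$ and $\tau_0\ge1$. Moreover

$$r_J^s\le\sigma_J\le Cn^{-s/(2s+d)}.$$

By (H.2), the variables $|z_j(\theta)|/\sigma_j$ and $|z_j(\theta)-z_{j-1}(\theta)|/\sigma_j$ have tails bounded by $Ce^{-ct}$. Integrating these tails gives $(\mathrm E\|z_J\|_q^q)^{1/q}\le C\sigma_J$ and

$$\big(\mathrm E\|(|z_j-z_{j-1}|-\tau_j/2)_+\|_q^q\big)^{1/q}\le C\sigma_J\,2^{kd/2}e^{-c(1+k)^2}.$$

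The sum of these bounds over $k$ is at most $C\sigma_J$. By condition (ii),

$$\Omega_q(f;r_j,\tau_j)\le\tau_j^{1-\nu/q}(Qr_j^s)^{\nu/q}\le C\sigma_J(1+k)^2\,2^{-k\{\nu(2s+d)-qd\}/(2q)}.$$

By condition (i), these bounds also sum to at most $C\sigma_J$. Minkowski's inequality applied to (H.3) completes the proof. □

*Proof of Theorem 4.* Take $M=\|f\|_\infty$ and $C_d\ge1$. Now $\tau_j=\Lambda\sqrt{\log n}\,\sigma_j\le\Lambda$ and $\tau_0=\Lambda\ge M$. By (H.2),

$$\mathrm P\{|z_j(\theta)|>2^{-d/2}\tau_j/8\}\le2n^{-c\Lambda}.$$

By (H.1), each $z_j$ is Lipschitz with constant $Cn^2$. Also $\tau_j\ge\Lambda n^{-1/2}$. Take a union bound over $0\le j\le J$ and over an $n^{-3}$-net of $S$ with at most $Cn^{3d}$ points. If $C_d$ is large enough, then with probability at least $1-n^{-3}$,

$$\|z_j\|_\infty\le2^{-d/2}\tau_j/4\qquad\text{for all }0\le j\le J.$$

On this event $|z_j-z_{j-1}|\le\tau_j/2$, so (H.3) implies (7). □

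## Appendix-I

*Proof of Corollary 1.* We begin with the lower bound. The class contains $1+a\cdot x$ for all sufficiently small $a$. Hence (2), with $f_0=1$, bounds the maximal risk of any monotone estimator below by $c\varepsilon_n$.

The other two exponents in $\gamma$ give lower bounds for all estimators; these are the standard bounds of [1, 9]. Put

$$r'=n^{-1/(2s+d)},\qquad r''=n^{-1/\{2(s-d/\nu)+d\}}\le r'.$$

The bound $c(r')^s$ comes from Assouad's lemma, applied to a number of order $(r')^{-d}$ of disjoint mean-zero bumps of width $r'$ and height $c(r')^s$. The bound $c(r'')^{s-d/\nu+d/q}$ comes from a two-point test with one bump of width $r''$ and height $c(r'')^{s-d/\nu}$.

For the upper bound we use the Nikolskii and Bernstein inequalities [6]. If $\varphi$ has degree at most $2^k$ and $\nu\le\nu'\le\infty$, they state that

$$\|\varphi\|_{\nu'}\le C2^{kd(1/\nu-1/\nu')}\|\varphi\|_\nu,\qquad\|\Delta\varphi\|_{\nu'}\le C4^k\|\varphi\|_{\nu'}.$$

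Since $s>d/\nu$, the class is uniformly bounded. Theorem 4 therefore applies with $\Lambda=\log n$ for large $n$. Taking $g=1+\sum_{2^k\le1/r}\varphi_k$ in the K-functional gives, for $r\le1$,

$$\omega_{\nu'}(f,r)\le Cr^{\min(2,\ s-d/\nu+d/\nu')}\log(2/r).\tag{I.1}$$

Suppose first that $s\le2$. We have $\tau_j=(\log n)^{3/2}\sigma_j$. Using (I.1) with $\nu'=\nu$ and $\nu'=q$,

$$\Omega_q(f;r_j,\tau_j)\le C(\log n)^{3/2}\min\big\{\sigma_j,\ \sigma_j^{1-\nu/q}r_j^{s\nu/q},\ r_j^{s-d/\nu+d/q}\big\}.$$

For $r_j\ge r'$, the first entry is at most $(r')^s$. For $r_j\le r''$, the third entry is at most $(r'')^{s-d/\nu+d/q}$. The middle entry is a multiple of a power of $r_j$, and it takes exactly these two values at $r'$ and $r''$. So between these scales it is at most the larger of them. Hence, for every $j$,

$$\Omega_q(f;r_j,\tau_j)\le C(\log n)^{3/2}n^{-\gamma}.\tag{I.2}$$

Suppose next that $s>2\ge s-d/\nu+d/q$. Choose $\nu'\in[\nu,q]$ with $2-d/\nu'=s-d/\nu$. The class is contained in $\mathcal B(2,\nu',CQ)$, which has the same value of $\gamma$. So (I.2) holds again.

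Finally, suppose that $s-d/\nu+d/q>2$. Then (I.1) with $\nu'=q$ gives

$$\Omega_q(f;r_j,\tau_j)\le C(\log n)^{3/2}\min(\sigma_j,r_j^2)\le C(\log n)^{3/2}\varepsilon_n,$$

which also implies (I.2).

There are $O(\log n)$ terms in (7), and $\tau_J\le C(\log n)^{3/2}n^{-1/2}$. By Lemma 4 and (H.1), we always have $\|\hat f^{\mathrm{CS}}\|_\infty\le\|u_0\|_\infty\le Cn$. The exceptional event of Theorem 4 therefore contributes $O(n^{-2})$ to the risk. This proves the upper bound. □
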